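# When Should a Refund Expire?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer can privately learn his binary valuation before purchase and, at least as fast, after it. We ask when the seller should make refund terms depend on the time since purchase. Under Poisson bad news, the best schedule of terms fixed in advance is either a final sale or a full refund within an explicit window. The window binds exactly when learning is faster after purchase. Under Poisson good news, no deadline is needed, even among all finite dynamic mechanisms: the optimum is a lottery, resolved at purchase, between a final sale and a permanent right to return. For i.i.d. signals with finitely many values, we compute the seller's leading-order loss, with and without deadlines, as post-purchase learning becomes cheap. Provided a final sale cannot extract the whole surplus, deadlines reduce this loss if and only if good news is never conclusive.

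## 1 Introduction

Most return policies have a deadline. Carvana allows seven days, Apple fourteen, and Amazon thirty for most items. Yet Lyu (2024), who studies refunds for a buyer who learns gradually, finds that a return window adds nothing to the seller's revenue in her main model. In that model the buyer waits for conclusive good news. She also solves the opposite, bad-news model when learning is equally fast before and after purchase, and her solution again needs no deadline.

This paper asks which kinds of learning call for a refund that expires. The answer comes from the purpose of a refund. A buyer (he) who fears paying for a bad product will research it before buying, and the seller (she) must leave him a rent to prevent this. A refund removes the fear, but it invites costly testing after purchase. Some testing of bad products is unavoidable, since this is how they get returned. Prolonged testing of good products is waste, and the seller pays for it through a lower price. Conclusive good news ends this waste by itself. Otherwise the seller can end it with a clock.

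Our first result (Theorem 1) concerns bad news. Among all time-dependent schedules of refunds, fees and stochastic returns, the optimum is a final sale or the familiar full refund within a fixed window. We determine the price and the length of the window. When the window beats the final sale and learning is faster after purchase, every fixed menu without a deadline earns strictly less. If the seller may also randomize and reveal her draws over time, we determine her revenue up to a second-order term in the post-purchase learning cost (Proposition 1).

Our second result (Theorem 2) solves the good-news model over all finite dynamic mechanisms, whenever learning is at least as fast after purchase. Deadlines remain useless, but the timing of randomization matters. Lyu's seller tosses a coin when a return is requested, and with equal speeds she gains nothing from it. A coin tossed at purchase can strictly raise her revenue.

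Our third result (Theorem 3) places these two models in a general family. Let the prior be $\mu$, let each post-purchase signal cost $c$, and let $I_0$ and $I_1$ be the Kullback–Leibler information per signal when the product is bad and good. Suppose a final sale cannot extract the whole surplus. As $c\to0$, the seller's shortfall from that surplus is, to leading order and up to a common factor,

$$\Big(\frac{1-\mu}{I_0}+\frac{\mu}{I_1}\Big)c\log\frac1c\quad\text{without a clock},\qquad \frac{1-\mu}{I_0}\,c\log\frac1c\quad\text{with one}.$$

The two agree exactly when $I_1=\infty$, that is, when good news can be conclusive.

**Related literature.** The environment is that of Lyu (2024), with the learning processes of Keller, Rady and Cripps (2005) and Keller and Rady (2015). Crémer and Khalil (1992) study contracts that deter information gathering before signing. Matthews and Persico (2007) show that refunds can serve this purpose, in a model where the buyer learns everything upon purchase. The idea that randomizing after signing discourages earlier learning is due to Terstiege (2012). Our lotteries use his idea. What we add is their exact form under gradual good-news learning, and a proof that no finite dynamic mechanism improves on them there.

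Other work considers deadlines for different reasons. In Akan, Ata and Dana (2015), expiring refunds screen buyers who learn at different exogenous dates. In Gan and Wu (2023), trials arise because the seller is privately informed. Inderst and Hoffmann (2019) study the regulation of cancellation rights when consumers experiment. Here neither party starts with private information, and the deadline serves only to curb testing. Theorem 3 builds on the theory of sequential tests of Wald (1947) and Chernoff (1959).

Section 2 sets out the model. Sections 3, 4 and 5 treat bad news, good news and general signals. Section 6 discusses the limits of the results. Proofs not in the text are in the Appendix.

## 2 Model

The buyer's valuation $\theta$ is 0 or 1, and the common prior is $\mu=\Pr(\theta=1)\in(0,1)$. Both parties are risk neutral and do not discount. Production and returns are costless. The buyer purchases at most once, and walking away gives him zero.

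Learning is private, costs $k$ per unit of time, and can be paused for free. In the *bad-news model*, conclusive news arrives only if $\theta=0$. In the *good-news model*, it arrives only if $\theta=1$. Its rate is $\lambda_B$ before purchase and $\lambda_P\ge\lambda_B$ afterwards. We call rate times learning time *effort*. A unit of effort costs

$$b=k/\lambda_B\ \text{ before purchase},\qquad c=k/\lambda_P\le b\ \text{ after purchase}.$$

In both models we assume $b<\mu(1-\mu)$. Otherwise a final sale at price $\mu$ extracts the whole surplus.

### 2.1 Mechanisms

The seller commits to a mechanism. She does not know how long the buyer has been considering her offer, so her clock starts at purchase.

**Definition 1.** A *mechanism* has finitely many dates $0=\tau_0<\dots<\tau_n\le\infty$, measured from purchase. At each date the buyer sends a message and the seller replies, both from finite sets. The outcome is a probability $x$ that the buyer keeps the product and a net payment $t$. Replies and outcomes depend on the messages so far and on the seller's private random seed $\omega$, which takes finitely many values. If $\tau_n=\infty$, the buyer sends his last message whenever he likes.

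Three subclasses will be useful.

- A *schedule* is a mechanism whose replies carry no information. Schedules include return windows, declining refunds, fees and time-dependent stochastic returns.
- A *clock-free* mechanism announces at purchase a possibly random finite menu of pairs $(x,t)$. The buyer chooses from it whenever he likes.
- A *static* mechanism is clock-free with a nonrandom menu. Lyu's refund mechanisms are static.

The buyer breaks ties in the seller's favor. Let $R^*$ and $R^{\rm cf}$ be the suprema of revenue over all mechanisms and over clock-free ones. Revenue $R$ and the buyer's payoff $U\ge0$ satisfy

$$R+U=\mu\,\mathbb E[x\mid\theta=1]-\mathbb E[\text{learning cost}].\tag{1}$$

For upper bounds it suffices to consider pure best responses. *Period* 0 is the time before purchase, and period $j\ge1$ runs from $\tau_{j-1}$ to $\tau_j$. In the Poisson models the buyer stops learning when news arrives. We may assume that his messages depend on the period of arrival but not on its exact time, which could only serve as a randomization device.

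## 3 Bad news: the optimal return window

Suppose the buyer learns after purchase until bad news arrives or his belief reaches $a\ge\mu$. Absent news, which has probability $\mu/a$, this takes effort $z(a)$. A bad product is detected with probability $y(a)$. Here

$$z(a)=\log\frac{a(1-\mu)}{\mu(1-a)},\qquad y(a)=\frac{a-\mu}{a(1-\mu)}.$$

The expected cost is $cy(a)$ given $\theta=0$. Unconditionally it is $c[\mu z(a)+(1-\mu)y(a)]=c\mu L(a)$, where

$$L(a)=\int_\mu^a\frac{ds}{s^2(1-s)}.$$

The fully refundable price at which this plan just breaks even is

$$r(a)=a\,(1-cL(a)).$$

We have $r'(a)=1-cL(a)-\frac{c}{a(1-a)}$ and $r''(a)=-\frac{c}{a(1-a)^2}$. Since $r'(\mu)>0$ and $r'(1^-)=-\infty$, the function $r$ rises to a unique peak $\alpha_0\in(\mu,1)$. Moreover,

$$(1-a)\,r(a)>c\ \text{ for }a<\alpha_0,\quad\text{with equality at }\alpha_0.\tag{2}$$

The *window for $a$* is a sale at price $r(a)$ with a full refund until time $z(a)/\lambda_P$.

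Call the buyer's expected payment plus learning cost, given $\theta=0$, his *exposure*. It is what he would save by discovering a bad product in advance.

**Lemma 1.** *In the bad-news model, under any mechanism and best response, the exposure is at most $b/(1-\mu)$.*

A buyer who uses the whole window for $a$ has exposure $\Lambda(a)=(1-y(a))r(a)+cy(a)$. Thus

$$(1-\mu)\Lambda(a)=\frac\mu a(1-a)r(a)+c\Big(1-\frac\mu a\Big).$$

The right side has derivative $-\mu(1-cL(a))$, which is negative on $[\mu,\alpha_0]$. It equals $\mu(1-\mu)$ at $\mu$ and, by (2), equals $c$ at $\alpha_0$. Hence there is a unique $\alpha\in(\mu,\alpha_0]$ with $\Lambda(\alpha)=b/(1-\mu)$. Equivalently,

$$\int_\mu^\alpha(1-cL(a))\,da=1-\mu-\frac b\mu.\tag{3}$$

Note that $\alpha<\alpha_0$ if and only if $c<b$.

**Lemma 2.** *In the bad-news model:*

1. *A final sale at price $b/(1-\mu)$ is accepted at once.*
2. *Let $a\in(\mu,\alpha_0]$ and $\pi\in[0,1]$ satisfy $(1-\pi)\mu+\pi\Lambda(a)\le b/(1-\mu)$. Suppose a draw announced at purchase assigns the window for $a$ with probability $\pi$, and a final sale at price $\mu$ otherwise. Then buying at once and using the whole window is a best response, and it yields revenue $\mu-\pi c\mu L(a)$.*

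**Theorem 1.** *In the bad-news model, the highest revenue from a schedule is*

$$\max\Big\{\frac b{1-\mu},\ \mu\,(1-cL(\alpha))\Big\}.$$

1. *If $\mu r(\alpha)\le c$, a final sale at price $b/(1-\mu)$ is an optimal schedule.*
2. *If $\mu r(\alpha)>c$, an optimal schedule charges $r(\alpha)$ and gives a full refund until*
$$T=\frac1{\lambda_P}\log\frac{\alpha(1-\mu)}{\mu(1-\alpha)}.$$
*If also $\lambda_P>\lambda_B$, every static mechanism earns strictly less.*

*Proof.* Define $G(a)=y(a)(\mu r(a)-c)$. Since $\mu/a-(1-y(a))=\mu y(a)$, we have $G=\mu(1-cL)-\Lambda$. So $G(\alpha)$ is the second revenue in the theorem minus the first. Both revenues are attainable by Lemma 2.

Fix a schedule and a pure best response, and average outcomes over $\omega$. Let $a$ be the buyer's final belief absent news, and let $\ell$ be his exposure. If $a=\mu$, then $R=\ell\le b/(1-\mu)$.

Suppose $a>\mu$. Let $t$ be his payment absent news and $t'$ his average payment after news, so that $R=t'+(\mu/a)(t-t')$. Without learning anything, he can act as he would after news. Hence $U\ge-t'$, and (1) gives

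$$\frac\mu a(t-t')\le R+U\le\mu(1-cL(a)).$$

Thus $t-t'\le r(a)$. Since $\ell\ge(1-y(a))t+y(a)t'+cy(a)$,

$$R-\ell\le y(a)\,[\mu(t-t')-c]\le G(a).\tag{4}$$

By Lemma 1 and $U\ge0$,

$$R\le\min\Big\{\frac b{1-\mu}+G(a),\ \mu(1-cL(a))\Big\}.$$

If $a\ge\alpha$, the second term is at most $\mu(1-cL(\alpha))$, and strictly less when $a>\alpha$. If $a<\alpha$, then $G(a)\le0$ or $G(a)<G(\alpha)$, because $y$ and $r$ increase on $[\mu,\alpha]$. This proves the revenue formula.

Finally, let $G(\alpha)>0$ and $c<b$, and suppose a static mechanism attains the bound. Then $a=\alpha$. By (1), the buyer purchases and does no learning beforehand. By (4), $t-t'=r(\alpha)$. The menu therefore has an option with payment at most $t-r(\alpha)$, and it is still available at belief $\alpha$. Extra effort $\varepsilon$ at that belief gains at least $[(1-\alpha)r(\alpha)-c]\varepsilon+o(\varepsilon)$. This is positive by (2), a contradiction. ∎

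With equal speeds, $\alpha=\alpha_0$ and the buyer stops at $T$ voluntarily. We then recover the mechanisms in Lyu's Proposition 5. With faster learning after purchase, he would like to keep testing, and the deadline stops him as soon as his exposure is low enough to deter research.

Case 2 applies whenever $c\le\mu^2$, since $r(\alpha)>\mu$. By (3), $T$ increases in $\lambda_B$ and decreases in $\lambda_P$. Thus better information *before* purchase lengthens the window. As $c\to0$, the stopping belief tends to $\bar\alpha=1-b/\mu<1$, so the seller keeps the buyer uncertain even when testing is almost free.

We next compare windows with arbitrary mechanisms. Let $\hat L$ be the largest convex function below $L$ on $[\mu,1)$. The slope $L'$ falls until $2/3$ and rises afterwards, and $L(1^-)=\infty$. So $\hat L$ is linear on some interval $[\mu,\alpha^*]$ and equals $L$ from $\alpha^*$ on. If $\mu\ge2/3$, then $\alpha^*=\mu$.

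**Proposition 1.** *In the bad-news model, fix $\mu$ and $b$ and let $c\to0$. Then*

$$R^*=\mu-c\mu\hat L(\bar\alpha)+O(c^2).$$

*If $\bar\alpha\ge\alpha^*$, the window of Theorem 1 is within $O(c^2)$ of $R^*$. Otherwise a lottery between a final sale and the window for $\alpha^*$ is.*

## 4 Good news: no deadline is needed

In the good-news model we measure learning by the probability $p\in[0,\mu)$ that news arrives. This requires effort $\log\frac\mu{\mu-p}$ absent news. Its expected cost after purchase is $cC(p)$, where

$$C(p)=p+(1-\mu)\log\frac\mu{\mu-p}.$$

Define

$$D(p)=C(p)+(1-p)C'(p),\qquad \Psi(\Delta)=\max_{0\le q<\mu}\frac{q\Delta-bC(q)}{1-q}.$$

If a buyer who knows $\theta=1$ earns $\Delta$ more than an uninformed one, then $\Psi(\Delta)$ is the smallest rent that deters research. For $\pi\in[0,1]$, put

$$\Delta(\pi,p)=(1-\pi)(1-\mu)+\pi cD(p),$$

$$\Pi(\pi,p)=(1-\pi)\mu+\pi\,(p-cC(p))-\Psi(\Delta(\pi,p)).$$

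**Theorem 2.** *In the good-news model, $R^*=R^{\rm cf}=\max_{\pi,p}\Pi(\pi,p)$. Let $(\pi,p)$ be a maximizer and $\Delta=\Delta(\pi,p)$. The following mechanism is optimal. The price is $1-\Delta-\Psi(\Delta)$. With probability $\pi$, the buyer is told at purchase that he may return the product at any time for a refund of $1-cC'(p)$. Otherwise the sale is final.*

So the seller has no use for windows, declining refunds, stochastic returns or gradual disclosure of terms. The proof handles all of these with one deviation: the buyer shirks so as to multiply his probability of having no news by the same factor at every date after learning begins.

When $b=c$, the case $\pi=0$ is Lyu's learning deterrence and $\pi=1$ is her free return. She shows that the better of the two is optimal in her class. It need not be optimal in ours.

**Corollary 1.** *In the good-news model with $b=c$, suppose learning deterrence and the best free return earn the same revenue at some prior. At that prior and all nearby ones, $R^*$ strictly exceeds both revenues.*

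For a numerical illustration, take $\mu=1/2$ and $b=c=0.06$. Deterrence earns about $0.265$, and the best free return about $0.263$. The choice $(\pi,p)=(1/2,3/8)$ earns about $0.271$. It amounts to a fair coin, tossed once the buyer has committed, between a free-return sale at $0.7$ and a final sale at about $0.279$.

## 5 General signals: the value of a clock

Now let the buyer learn by drawing signals from a finite set. Given $\theta$, the draws are i.i.d. with distribution $f_\theta$, where $f_0\ne f_1$. A draw costs $b$ before purchase and $c$ afterwards. Each post-purchase draw takes a fixed positive time, so a deadline caps their number. Let

$$I_\theta=\sum_sf_\theta(s)\log\frac{f_\theta(s)}{f_{1-\theta}(s)}\in(0,\infty],\qquad d=\sum_s(f_1(s)-f_0(s))^+,\qquad\sigma=\frac b{\mu(1-\mu)d}.$$

We set $1/\infty=0$. The condition $\sigma<1$ replaces $b<\mu(1-\mu)$. It says that a final sale at price $\mu$ would provoke research.

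**Theorem 3.** *Fix $\mu,b,f_0,f_1$ with $0<\sigma<1$. Then*

$$\lim_{c\to0}\frac{\mu-R^*}{c\log(1/c)}=(1-\sigma)\,\frac{1-\mu}{I_0},\qquad \lim_{c\to0}\frac{\mu-R^{\rm cf}}{c\log(1/c)}=(1-\sigma)\Big(\frac{1-\mu}{I_0}+\frac\mu{I_1}\Big).$$

*The limits coincide if and only if some signal occurs only when $\theta=1$.*

A clock removes the entire leading-order cost of testing good products, and none of the cost of testing bad ones. With symmetric inconclusive signals, it removes a fraction $\mu$ of the loss. When only bad news is conclusive, it removes all of the leading-order loss.

One deadline suffices for this. The seller grants a generous return right with probability close to $1-\sigma$, and offers a small rebate for giving it up early. Almost all buyers with a good product take the rebate and stop testing.

## 6 Discussion

**The exact optimum under bad news.** Theorem 1 is exact for schedules. For arbitrary mechanisms, Proposition 1 gives only an expansion for small $c$. We have not found the exact optimum when the seller can reveal random terms while the buyer is testing.

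**Repeat purchases.** As in Lyu's model, the buyer purchases once. A buyer who could return and buy again anonymously could restart a window or redraw a lottery. Our mechanisms therefore require the seller to recognize returning customers.

## Appendix

**Proof of Lemma 1.** Let the exposure be $\ell$. The buyer can first spend extra effort $\varepsilon$, walk away if bad news arrives, and otherwise follow his original strategy. Arrivals are memoryless, so this changes his payoff by $[(1-\mu)\ell-b]\varepsilon+o(\varepsilon)$. ∎

**Proof of Lemma 2.** In both mechanisms, walking away is optimal after bad news before purchase. Suppose the buyer spends effort $s$ before purchase and, absent news, buys at belief $\beta\ge\mu$. Let his subsequent plan have payoff $u$ given $\theta=1$ and exposure $\ell$. His overall payoff is

$$\mu(u-bs)-(1-\mu)\big[b(1-e^{-s})+e^{-s}\ell\big].$$

Its derivative in $s$ has the sign of $(1-\beta)\ell-b$. By the envelope theorem, $s=0$ is optimal if $(1-\beta)\ell\le b$ for the plans that are optimal at each $\beta$. In part 1, $\ell=b/(1-\mu)<\mu$, and the claim follows.

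For part 2, consider an optimal plan in the window for $a$, starting at belief $\beta$. Let $\ell_w$ be its exposure. There are four possibilities.

- He returns the product at once, and $\ell_w=0$.
- He uses the whole window, and $\ell_w=\Lambda(a)$.
- He keeps the product at once. This requires $(1-\beta)r(a)\le c$, so $(1-\beta)\ell_w\le c$.
- He stops at an interior belief $a'$. This requires $(1-a')r(a)=c$, so $(1-\beta)\ell_w=\frac\beta{a'}(1-a')r(a)+c(1-\frac\beta{a'})=c$.

Since $(1-\mu)\Lambda(a)\ge c$, every case gives $(1-\beta)\ell_w\le(1-\mu)\Lambda(a)$. Hence $(1-\beta)[(1-\pi)\mu+\pi\ell_w]\le b$, and $s=0$ is optimal.

Starting at $\mu$, learning up to $a'\le a$ and keeping the product absent news pays $(\mu/a')(r(a')-r(a))\le0$, with equality at $a'=a$. So buying at once and using the whole window is optimal and pays zero. The revenue follows from (1). ∎

**Proof of Proposition 1.** Fix any mechanism and pure best response. Let $\beta$ be the buyer's belief, and let $V$ be his expected total payoff given his information. Both are martingales. We claim that $\beta V$ is a submartingale.

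The seller's replies do not move $\beta$, so consider a period of learning. At its start, the buyer could stop and act as if bad news had arrived. This would give him the same expected payment as after real news, at no further learning cost. Hence $\mathbb E[V_{\rm end}\mid\text{news}]\le V_{\rm start}$, and so $\mathbb E[V_{\rm end}\mid\text{no news}]\ge V_{\rm start}$. Since news sends $\beta$ to zero,

$$\mathbb E[\beta_{\rm end}V_{\rm end}]=\beta_{\rm start}\,\mathbb E[V_{\rm end}\mid\text{no news}]\ge\beta_{\rm start}V_{\rm start}.$$

This proves the claim.

Reveal $\omega$ at the end, so that the final value of $V$ is $\beta x-t-\text{cost}$. Let $u_1$ be the buyer's payoff given $\theta=1$. Let $A(\omega)$ and $X(\omega)$ be the final belief and allocation absent news, an event of probability $\mu/A(\omega)$. Using final values,

$$\mu u_1=\mathbb E[\beta V]+\mathbb E[\beta(1-\beta)x]\ge\mu U+\mu\,\mathbb E[(1-A)X].$$

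Lemma 1 gives $\mu u_1\le U+b$. Also $(1-A)X\ge1-A-(1-\mu)(1-X)$. Together these yield

$$U+\mu\,\mathbb E[1-X]\ge\frac{\mu(\bar\alpha-\mathbb EA)}{1-\mu}.$$

The left side is nonnegative. By (1) and Jensen's inequality,

$$\mu-R\ge\frac{\mu(\bar\alpha-\mathbb EA)^+}{1-\mu}+c\mu\hat L(\mathbb EA).$$

As $\hat L$ is convex and increasing, the right side is at least $c\mu\hat L(\bar\alpha)$ once $c\hat L'(\bar\alpha)\le1/(1-\mu)$.

For the converse, (3) gives $\alpha=\bar\alpha+O(c)$, which settles the case $\bar\alpha\ge\alpha^*$. Otherwise apply Lemma 2 with $a=\alpha^*$, which is below $\alpha_0$ for small $c$, and with

$$\pi=\frac{\bar\alpha-\mu}{\int_\mu^{\alpha^*}(1-cL(a))\,da}=\frac{\bar\alpha-\mu}{\alpha^*-\mu}+O(c).$$

Then $\pi L(\alpha^*)=\hat L(\bar\alpha)+O(c)$. ∎

**Proof of Theorem 2.** We have $C'(p)=\frac{1-p}{\mu-p}$ and $D'(p)=\frac{(1-\mu)(1-p)}{(\mu-p)^2}$. Both are positive and increasing, and $D$ rises from $1/\mu$ to infinity. In the definition of $\Psi$, the derivative in $q$ has the sign of $\Delta-bD(q)$. So the maximizer $q$ is unique, and $\Psi'=q/(1-q)$. Thus $0\le\Psi'<\mu/(1-\mu)$, and $\Psi$ is strictly convex on $[b/\mu,\infty)$.

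*Step 1: the advantage of an informed buyer.* Fix a mechanism and a pure best response. Given $\omega$, let $p_j$ be the probability of news by the end of period $j$, with $p_{-1}=0$ and $p=p_n$. Let $(x,t)$ be the outcome absent news, which is $(0,0)$ if he walks away. Let $h_j$ be the allocation minus the payment when news arrives in period $j$. His payoff given $\omega$ is

$$U_\omega=\sum_j(p_j-p_{j-1})h_j+(\mu-p)x-(1-p)t-cC(p)-(b-c)C(p_0).$$

Let $h=h_j$ for the first $j$ with $p_j>0$, and let $h=x-t$ if $p=0$.

Consider the deviation that keeps his rule for messages and purchase, but replaces each positive $p_j$ by $p_j^\varepsilon=p_j-\varepsilon(1-p_j)$. There are finitely many $p_j$, so these stay positive for small $\varepsilon$. The deviation uses only information he has. It also meets every deadline, because the effort in period $j$ is $\log\frac{\mu-p_{j-1}}{\mu-p_j}$ and

$$\mu-p_j^\varepsilon=(1+\varepsilon)(\mu-p_j)+\varepsilon(1-\mu),$$

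so no period's effort increases.

If $p>0$, the derivative of his payoff given $\omega$ at $\varepsilon=0$ is at least

$$\sum_j(p_j-p_{j-1})h_j-h+(1-p)\big(x-t+cC'(p)\big)\ \ge\ U_\omega-h+(1-\mu)x+cD(p).$$

If $p=0$, the derivative is $0=U_\omega-h+(1-\mu)x$. Optimality therefore implies

$$\mathbb Eh\ge U+\Delta,\qquad\text{where }\Delta=\mathbb E\big[(1-\mu)x+cD(p)\mathbf 1_{p>0}\big].$$

*Step 2: the rent.* A buyer who knows $\theta=1$ can obtain $\mathbb Eh$. He acts as if uninformed until the first period in which the strategy calls for learning, and then acts as if news had arrived.

An uninformed buyer can research up to probability $q$, use this plan after news, and walk away otherwise. So $U\ge q(U+\Delta)-bC(q)$ for every $q$, which means $U\ge\Psi(\Delta)$. By (1),

$$R\le\Sigma-\Psi(\Delta),\qquad\text{where }\Sigma=\mathbb E[p+(\mu-p)x-cC(p)].\tag{5}$$

*Step 3: two outcomes suffice.* By linearity in $x$, the pair $(\Sigma,\Delta)$ is an average of points of four kinds:

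$$(\mu,\,1-\mu),\qquad(0,0),\qquad(\mu-cC(p),\,1-\mu+cD(p)),\qquad(p-cC(p),\,cD(p)),$$

with $p>0$ in the last two. Replacing the second or third kind by the first strictly raises $\Sigma-\Psi(\Delta)$, because $0\le\Psi'<\mu/(1-\mu)$.

For the fourth kind, let $cC'(\bar p)=1$. Any $p>\bar p$ is dominated by $\bar p$. On $[0,\bar p]$, the slope of $p-cC$ against $cD$ is $(1-cC')/(cD')$, which is decreasing. A mixture of such points is therefore dominated by the single point with the same mean of $D$. Hence $R\le\max\Pi$, and the maximum is attained.

The same comparisons show that a maximizer with $\pi>0$ has $0<p\le\bar p$ and $cD(p)<1-\mu$.

*Step 4: attainment.* Consider the stated mechanism, with refund $r=1-cC'(p)\in[0,1)$ if $\pi>0$. A buyer who holds the return right, learns up to $p'$, and returns absent news gets $p'+(1-p')r-cC(p')$, gross of the price. This is maximized at $p'=p$, where it equals $1-cD(p)$. That exceeds the value $\mu$ of simply keeping the product. Buying at once thus pays $1-\Delta$ minus the price, which is $\Psi(\Delta)$.

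Researching and then buying regardless is no better, since he could do the same learning afterwards. Researching and buying only after news pays $q(\Delta+\Psi(\Delta))-bC(q)\le\Psi(\Delta)$. So buying at once is optimal, and (1) gives revenue $\Pi(\pi,p)$. ∎

**Proof of Corollary 1.** By (5) and Step 4, the highest price that deters learning is $\Pi(0,\cdot)$. When $b=c$, we have $\Psi(cD(p))=c(pC'(p)-C(p))$. So $\Pi(1,p)=p(1-cC'(p))$, the revenue from a free return that induces $p$.

A tie requires $cD(p)<1-\mu$, since $p-cC(p)<\mu$. Both $cD(p)$ and $1-\mu$ lie in $[b/\mu,\infty)$, so $\Pi(\cdot,p)$ is strictly concave. Thus $\pi=1/2$ beats both ends. All three revenues are continuous in $\mu$. ∎

**Proof of Theorem 3.** Write $\eta=c\log(1/c)$, and let $N$ be the number of post-purchase draws. Subscripts on $\mathbb P$ and $\mathbb E$ denote conditioning on $\theta$. We use two standard facts (Wald 1947).

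**(W1)** If $I_\theta<\infty$ and an event $B$ is determined by the $N$ draws and independent randomness, then
$$I_\theta\,\mathbb E_\theta N\ge\mathbb P_\theta(B)\log\frac1{\mathbb P_{1-\theta}(B)}-\log2.$$

**(W2)** The sequential test that stops when the log-likelihood ratio leaves $(\log c,-\log c)$ has error probabilities at most $c$, and satisfies $c\,\mathbb E_\theta N\le(1/I_\theta+o(1))\eta$.

Since $\log(1/\eta)\sim\log(1/c)$, (W1) gives the following, which is trivial if $I_\theta=\infty$:

$$\mathbb P_{1-\theta}(B)=O(\eta)\quad\Longrightarrow\quad c\,\mathbb E_\theta N\ge\big(\mathbb P_\theta(B)/I_\theta-o(1)\big)\eta.\tag{6}$$

*Step 1: the loss from any mechanism.* It suffices to consider a sequence of mechanisms and pure best responses with $c\to0$ and $\mu-R=O(\eta)$. By (1), $U$, $\mathbb E_1[1-x]$ and the expected learning cost are all $O(\eta)$. For small $c$ the buyer therefore purchases without a prior draw.

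Let $u_0\le-\mathbb E_0t$ be his payoff given $\theta=0$, and let $S=\{s:f_0(s)>f_1(s)\}$. He could take one draw before purchase, walk away if it lies in $S$, and otherwise proceed as before. This changes his payoff by $-f_1(S)U-(1-\mu)d\,u_0-b$, which cannot be positive. Hence

$$\mathbb E_0t\le\sigma\mu+o(1).\tag{7}$$

He could also skip learning and act on simulated draws from $f_0$. So $\mu\,\mathbb E_0x-\mathbb E_0t\le U$, and $\mathbb E_0x\le\sigma+o(1)$.

The product is thus returned with probability at least $1-\sigma-o(1)$ when bad, and $O(\eta)$ when good. By (6),

$$c\,\mathbb E_0N\ge\big((1-\sigma)/I_0-o(1)\big)\eta.$$

Since $\mu-R\ge(1-\mu)c\,\mathbb E_0N+\mu c\,\mathbb E_1N$, this is the required lower bound on $\mu-R^*$.

*Step 2: the further loss without a clock.* Suppose the mechanisms are clock-free. Let $g$ be the buyer's payment minus the smallest payment on the announced menu. Options with $g>1$ are strictly dominated, so $0\le g\le1$.

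Define his *regret* as his payoff shortfall relative to knowing $\theta$ for free after purchase. He can use (W2) to choose between the best option for $\theta=0$ and the best for $\theta=1$. A mistake costs at most 1, so his regret is $O(\eta)$. Therefore $\mathbb E_0g=O(\eta)$.

The menu is independent of $\theta$, so (7) gives

$$\mathbb E_1g\ge\mathbb E_1t-\mathbb E_0t=(R-\mathbb E_0t)/\mu\ge1-\sigma-o(1).$$

For fixed $\delta>0$, the event $\{g\ge\delta\}$ thus has probability at least $1-\sigma-\delta-o(1)$ when $\theta=1$, and $O(\eta)$ when $\theta=0$. Applying (6) and letting $\delta\to0$ yields $c\,\mathbb E_1N\ge((1-\sigma)/I_1-o(1))\eta$. With Step 1, this is the required lower bound on $\mu-R^{\rm cf}$.

*Step 3: two mechanisms.* Fix $0<\delta<\min\{\sigma/3,\mu,1-\mu\}$ and put $\pi=1-\sigma+3\delta$. With probability $\pi$, the buyer receives at purchase a permanent right to return the product for a refund $1-\delta$. Otherwise the sale is final.

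In the version with a clock, he may give up the right for a rebate $\kappa=\delta$, by a deadline that allows $m$ draws. In the clock-free version there is no rebate, and we set $\kappa=0$. In both, the price makes immediate purchase worth zero.

Let $\rho$ be his regret when he holds the right. In the clock-free version, $\rho=O(\eta)$ by (W2). In the other, fix $m$ so that some test with $m$ draws has error probabilities below $\delta^3/2$. In either case $\rho<\delta^3$ for small $c$.

Let $W(\beta)$ be the value of purchasing at belief $\beta$. It is convex, $W(\mu)=0$, and

$$W(0)=-(1-\pi)\mu-\pi[\mu(\kappa+\delta)-\rho]\le0,$$

$$W(1)=(1-\pi)(1-\mu)+\pi[(1-\mu)(\kappa+\delta)+\rho]\le\sigma(1-\mu).$$

Hence $\max\{W(\beta),0\}\le\sigma(\beta-\mu)^+$. If one draw moves the belief from $\beta$ to $\beta'$, then

$$\mathbb E(\beta'-\mu)^+=\sum_s\big[\beta(1-\mu)f_1(s)-\mu(1-\beta)f_0(s)\big]^+\le(\beta-\mu)^++\mu(1-\mu)d,$$

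because $\min\{\beta(1-\mu),\mu(1-\beta)\}\le\mu(1-\mu)$. So a draw raises the expectation of $\sigma(\beta-\mu)^+$ by at most its cost $b$. By optional stopping, buying at once is optimal.

*Step 4: their losses.* Condition on the buyer holding the right. Let $e_1=\mathbb P_1(\text{return})$, $e_0=\mathbb P_0(\text{no return})$ and $\gamma=\mathbb P_1(\text{no rebate})$. By (1), the seller's loss is $\pi(\mu e_1+c\,\mathbb EN)$.

Compare his best response with the following strategy. Without a clock, he runs the test (W2). With a clock, he follows his best response through the deadline and, if he has not taken the rebate, runs a fresh copy of that test. Returning a good product rather than keeping it costs him $\delta$, so optimality gives

$$\mu\delta e_1+c\,\mathbb EN\le\Big(\frac{1-\mu}{I_0}+\frac{\mu\gamma}{I_1}+o(1)\Big)\eta.\tag{8}$$

In particular $e_1=O(\eta)$. By (6), $c\,\mathbb E_0N\ge((1-e_0)/I_0-o(1))\eta$.

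Without a clock, $\gamma=1$, and $\rho=O(\eta)$ implies $e_0=O(\eta)$. So (6) also gives $c\,\mathbb E_1N\ge(1/I_1-o(1))\eta$. Then (8) forces $e_1=o(\eta)$, and the loss is

$$\pi\Big(\frac{1-\mu}{I_0}+\frac\mu{I_1}+o(1)\Big)\eta.$$

With a clock, $\mu\delta\gamma+(1-\mu)(1-2\delta)e_0\le\rho<\delta^3$. So $\gamma$ and $e_0$ are $O(\delta^2)$, with constants independent of $c$. Then (8) and the bound on $\mathbb E_0N$ give $e_1\le(O(\delta)+o(1))\eta$. The loss is at most

$$\pi\Big(\frac{1-\mu}{I_0}+O(\delta)+o(1)\Big)\eta.$$

Letting $c\to0$ and then $\delta\to0$ matches Steps 1 and 2. ∎
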